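\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\G}{\overline{\Phi}}
\newcommand{\vp}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{On the number of terms needed to approach the supremum of the Rademacher tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The supremum of the tails of normalized Rademacher sums is shown to be approached to within $\delta$ by sums of only $\log^{O(1)}(1/\delta)$ terms, uniformly over all positive thresholds. At least a constant times $\log^3(1/\delta)$ terms are needed for such a uniform bound. At every positive threshold the supremum is attained, possibly by an infinite sum.

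\medskip\noindent
\emph{AMS subject classifications:} Primary 60E15; secondary 60G50.

\noindent
\emph{Keywords:} probability inequalities, tail probabilities, Rademacher random variables, dimension reduction, Littlewood--Offord theory.
\end{abstract}

Let $\vp_1,\vp_2,\dots$ be independent random signs, each uniform on $\{-1,1\}$. Let $\Sigma$ denote the unit sphere of $\ell^2$, and write $a\cdot\vp:=\sum_ia_i\vp_i$. For $x>0$ put
\begin{align*}
M(x)&:=\sup\{\P(a\cdot\vp\ge x)\colon a\in\Sigma\},\\
M_n(x)&:=\max\{\P(a\cdot\vp\ge x)\colon a\in\Sigma,\ a_i=0\text{ for }i>n\}.
\end{align*}
These functions give the worst-case size of Student's test when the observations are only assumed to be independent and symmetric; see Efron \cite{efron}.

Let $Z$ be a standard normal random variable independent of the signs, with density $\varphi$ and tail function $\G$. One has $\G\le M\le3.18\,\G$, by the central limit theorem and a result of Bentkus and Dzindzalieta \cite{BD}. Pinelis \cite{pin-asymp} proved that $M(x)\sim\G(x)$ as $x\to\infty$. Clearly $M=M_1=\frac12$ on $(0,1]$, and the theorem of Keller and Klein \cite{KK} gives $M=\frac14$ on $(1,\sqrt2\,]$.

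According to a conjecture attributed to Edelman, equal weights should suffice to determine $M$. This was disproved by Pinelis \cite{pin-sup}, and the analogue for $M_n$ was disproved by Zhubr \cite{zhubr}. In comparing the two conjectures, Pinelis noted that $M_n\uparrow M$. He also asked whether some fixed number $q$ of distinct weights suffices for all $x$. The only quantitative form of $M_n\uparrow M$ of which we are aware comes from the method of De, Diakonikolas and Servedio \cite{DDS}. They showed that $\sup_a\P(|a\cdot\vp|>1)$ is determined to within $\delta$ by sums of $\delta^{-O(1)}$ terms, and hence can be computed to that accuracy in time $\exp(\delta^{-O(1)})$.

We show that exponentially fewer terms are enough, at all positive thresholds.

\begin{theorem}\label{th}
There are absolute constants $c,C>0$ such that, for all natural $n$,
\begin{equation}\label{eq:main}
e^{-Cn^{1/3}}\le\sup_{x>0}\big(M(x)-M_n(x)\big)\le Ce^{-n^c}.
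\end{equation}
Moreover, for each $x>0$ there is $a\in\Sigma$ with $\P(a\cdot\vp\ge x)=M(x)$.
\end{theorem}

In particular, restricting to $q$ distinct weights loses at most $Ce^{-q^c}$, whatever $x>0$ is. Whether this loss is exactly $0$ for some $q$ is not decided here.

The upper bound in \eqref{eq:main} cannot come from approximating the distributions of arbitrary Rademacher sums. Indeed, a normalized sum of $n$ terms is subgaussian and has fourth moment at most $3-2/n$. So its Kolmogorov distance from $Z$ is at least of order $1/(n\log^2n)$. The proof has to use extremality, and its idea is as follows.

Suppose that a nearly extremal sum ends with many small terms, so that it resembles $u\cdot\vp+\si Z$ with $u\in\R^m$. A lattice sum with an atom at $x$ gains, through the continuity correction, a shift of the threshold comparable to its span. So we try to improve the sum by rounding $u$ to a lattice, paying for the rounding noise with part of the variance $\si^2$. Rounding all $m$ coordinates permits a span of only about $\si/\sqrt m$, which is too small. We therefore split $u$ into two orthogonal parts. One can be rounded with few degrees of freedom. The other can be exchanged for an independent normal variable, with a small \emph{relative} error. The resulting gain does not depend on $m$.

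To state this precisely, we fix some conventions. Below, $z$ is an integer larger than a suitable absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute. A quantity is \emph{negligible} if it is $O(e^{-cz^2})$, and $A\preceq B$ means that $A\le B$ up to a negligible term. The parameters $m$, $D$, $1/\ka$, $1/\eta$ are always at most $z^{3000}$. We write $|y|$ for the Euclidean norm, $\|y\|$ for the Euclidean distance from a number or vector $y$ to the integer lattice, and $\ee_i$ for the coordinate vectors. Let
\[
F(u,\si,y):=\P(u\cdot\vp+\si Z\ge y).
\]
Given $x$, call a pair $(u,\si)\in\R^m\times(0,1]$ \emph{$\ka$-admissible} if $|u|^2+\si^2=1$ and either $\si\ge\ka$ or $\|xu_i\|\ge\ka$ for some $i$. The value $m=0$ is allowed.

\begin{proposition}\label{prop}
Let $1\le x\le z$, $m\le z^{3000}$ and $z^{-120}\le\ka\le1$. If $(u,\si)$ is $\ka$-admissible and $\P(|u\cdot\vp-x|\le z\si)\ge e^{-z^2/10}$, then
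\[
F(u,\si,x-\ka^8z^{-95}\si)\preceq M(x).
\]
\end{proposition}

Besides the Hoeffding and Berry--Esseen inequalities, we use the following special case of the Cram\'er-type theorem of Jing, Shao and Wang \cite{JSW}. If $a\in\Sigma$ is finitely supported and $L:=\sum|a_i|^3$, then
\begin{equation}\label{eq:JSW}
\P(a\cdot\vp\ge s)=\G(s)\big(1+O((1+s)^3L)\big)\quad\text{for }0\le s\le L^{-1/3}.
\end{equation}

\begin{lemma}\label{lem:normal}
\emph{(a)} Let $a$ be finitely supported, with $|a|=\si>0$ and $\max|a_i|\le\beta\si$, where $\beta\le z^{-4}$. Then for all real $y$
\[
\P(a\cdot\vp\ge y)\preceq\G(y/\si-Cz^3\beta).
\]
\emph{(b)} Let $B_N$ be a sum of $N\ge z^5$ independent signs. Then for all integers $\ell\equiv N\pmod2$
\[
\G\big((\ell-1)/\sqrt N+Cz^4/N\big)\preceq\P(B_N\ge\ell).
\]
\end{lemma}

\begin{proof}
We have $\varphi/\G\ge\frac14$ on $[-1,\infty)$. So a small relative error $\delta$ in $\G(s)$, $s\ge0$, amounts to a shift of $s$ by $O(\delta)$. Thus (a) follows from \eqref{eq:JSW} and symmetry if $|y|\le z\si$, and from Hoeffding's inequality otherwise.

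By Stirling's formula, $\P(B_N=j)=(1+O(z^4/N))\P(|\sqrt NZ-j|\le1)$ for $j\equiv N\pmod 2$ with $|j|\le z\sqrt N$. Hence, for $\ell\ge1$, the tail $\P(B_N\ge\ell)$ equals $(1+O(z^4/N))\G((\ell-1)/\sqrt N)$ up to a negligible term. For $\ell\le0$ use $\P(B_N\ge\ell)=1-\P(B_N\ge2-\ell)$. This gives (b).
\end{proof}

We first deduce the theorem from the proposition.

\begin{proof}[Proof of Theorem~\ref{th}]
If $a\in\Sigma$ has infinite support, then $a\cdot\vp$ has no atoms, by the Erd\H os--Littlewood--Offord inequality. Its tails are then the limits of those of its normalized truncations. So $M=\sup_nM_n$.

In the definition of $M_n(x)>0$ one may assume that
\begin{equation}\label{eq:reduced}
1/x\ge a_1\ge a_2\ge\dots\ge0.
\end{equation}
Indeed, let $A\subseteq\{-1,1\}^n$ be the set where $a\cdot\vp\ge x$, and let $y$ be the point of its convex hull nearest to $0$. Then $|y|\ge x$, $|y_i|\le1$, and $y\cdot\vp\ge|y|^2$ on $A$. Replace $a$ by $y/|y|$, and then change signs and reorder.

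\emph{The upper bound.} We prove that $M(x)\preceq M_n(x)$ for $n=z^{2073}$, which suffices. Since $M(x)\le e^{-x^2/2}$, we may assume that $1<x\le z$. Take any finitely supported $a\in\Sigma$ satisfying \eqref{eq:reduced} and
\begin{equation}\label{eq:near}
\P(a\cdot\vp\ge x)\ge M(x)-e^{-z^2}.
\end{equation}
Put $S_m:=\sum_{i\le m}a_i\vp_i$ and $r_m:=(\sum_{i>m}a_i^2)^{1/2}$. Call $m$ \emph{terminal} if $r_m=0$ or
\begin{equation}\label{eq:terminal}
\P(|S_m-x|\le c_1zr_m)\le e^{-c_2z^2},
\end{equation}
where $c_1,c_2\in(0,\frac1{10})$ are small absolute constants. If some $m\le n$ is terminal, then Hoeffding's inequality for $a\cdot\vp-S_m$ gives $\P(a\cdot\vp\ge x)\preceq\P(S_m\ge x)\le M_n(x)$, as desired.

Let $u:=(a_1,\dots,a_m)$ and $\si:=r_m>0$, where $m\le n$. We claim that $m$ is terminal if, for some $\ka\in[z^{-120},1]$,
\begin{equation}\label{eq:crit}
(u,\si)\text{ is $\ka$-admissible}\quad\text{and}\quad a_{m+1}\le\ka^8z^{-99}\si.
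\end{equation}
If the probability hypothesis of Proposition~\ref{prop} fails, this is immediate. Otherwise put $\gamma:=\ka^8z^{-95}$. The proposition, \eqref{eq:near} and Lemma~\ref{lem:normal}(a) give
\[
F(u,\si,x-\gamma\si)\preceq M(x)\preceq\P(a\cdot\vp\ge x)\preceq F(u,\si,x-\gamma\si/2).
\]
But the first of these four quantities exceeds the last by at least
\[
\tfrac\gamma2\,\varphi(c_1z+1)\,\P(|S_m-x|\le c_1z\si).
\]
This yields \eqref{eq:terminal} if $c_1$ and $c_2$ are small enough, and proves the claim. There are now three cases.

\emph{Case 1: $\|xa_i\|\ge\ka:=z^{-117}$ for some $i$.} Put $\beta:=\ka^8z^{-99}=z^{-1035}$. Suppose that $a_{m+1}\le\beta r_m$ for some $m\le n$. Then $i\le m$, because $a_i\ge\ka/z>\beta$. So either $r_m=0$ or \eqref{eq:crit} holds, and $m$ is terminal.

Otherwise we argue as in Servedio's critical index method \cite{servedio}. We have $r_{m+1}^2\le(1-\beta^2)r_m^2$ for all $m\le n$. With $p:=z/\beta^2=n/z^2$, it follows that
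\[
a_{lp+1}>\beta r_{lp}\ge\beta e^{z/2}r_{(l+1)p}\ge3z\,r_{(l+1)p}\ge3z\,a_{(l+1)p+1}\qquad(0\le l<z^2).
\]
So the signed sums of the $z^2$ weights $a_{lp+1}$, $0\le l<z^2$, are more than $2zr_n$ apart. Conditioning on the other signs gives $\P(|S_n-x|\le zr_n)\le2^{-z^2}$, and $n$ is terminal.

Outside Case 1, by \eqref{eq:reduced}, there is $j\ge0$ such that $1-z^{-117}<xa_i\le1$ for $i\le j$ and $xa_i<z^{-117}$ for $i>j$. Note that $j\le x^2+\frac12$.

\emph{Case 2: $r_j\ge z^{-2}$.} Then \eqref{eq:crit} holds with $m=j$ and $\ka=z^{-2}$, so $j$ is terminal.

\emph{Case 3: $r_j<z^{-2}$.} Then $x^2\le j+x^2r_j^2\le j+1$. If one of $\vp_1,\dots,\vp_j$ equals $-1$, then $S_j\le x-1/x$. The probability that $a\cdot\vp-S_j\ge1/x$ is at most $e^{-z^2/2}$. Since also $S_j\le\sqrt j$, we get
\[
\P(a\cdot\vp\ge x)\preceq2^{-j}\P(a\cdot\vp-S_j\ge x-\sqrt j\,).
\]
The right side is at most $2^{-j}$ if $x\le\sqrt j$, and at most $2^{-j-1}$ otherwise. These values are reached by $j$ and by $j+1$ equal weights, respectively. The upper bound is proved.

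\emph{Attainment.} The case $x\le1$ is trivial. Fix $x>1$, and take a maximizing sequence of finitely supported unit vectors satisfying \eqref{eq:reduced}. For each large $z$, all but finitely many of them satisfy \eqref{eq:near}. Since $\P(|S_m|\le2)\ge\frac34$, a terminal $m$ has $c_1zr_m\le x+2$. So in all three cases $r_n\le(x+2)/(c_1z)$, where $n=z^{2073}$. The sequence is therefore precompact in $\ell^2$. By the portmanteau theorem, any limit point attains $M(x)$.

\emph{The lower bound.} Let $x:=Kn^{1/6}$, where $K$ is a large absolute constant. Let $a\in\R^n$ be a unit vector satisfying \eqref{eq:reduced}, and put $S:=a\cdot\vp$ and $s:=\sum a_i^4\ge1/n$. Under the measure tilted by $e^{xS}$, the mean of $S$ is $\sum a_i\tanh(xa_i)\le x$. Its variance $\nu^2=\sum a_i^2\cosh^{-2}(xa_i)$ satisfies $c\le\nu\le1$ and $1/\nu\le1+Cx^2s$. Also $\sum a_i^3\le\sqrt s$. By the Berry--Esseen inequality, the tilted mean of $e^{-x(S-x)}\mathbf 1\{S\ge x\}$ is at most
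\[
\frac1\nu\int_0^\infty e^{-xt}\varphi(t)\,dt+C\sqrt s\le e^{x^2/2}\,\G(x)\,(1+Cx^2s+Cx\sqrt s).
\]
We have $\log\cosh t\le t^2/2-t^4/20$ on $[0,1]$, and $x^3\sqrt s\ge K^3$. Therefore
\[
\P(S\ge x)\le\G(x)\exp\big(-x^4s/20+Cx^2s+Cx\sqrt s\,\big)\le\G(x)e^{-x^4/(40n)}.
\]
Hence $M(x)-M_n(x)\ge\G(x)(1-e^{-x^4/(40n)})\ge e^{-Cn^{1/3}}$. This also holds if $M_n(x)=0$.
\end{proof}

Proposition~\ref{prop} rests on three lemmas. The first obtains the continuity correction by randomized rounding, a device familiar from \cite{RT}.

\begin{lemma}\label{lem:round}
Let $1\le x\le z$, $0<\ka\le1$ and $D\ge z^4$, and let $(v,\si)$ be $\ka$-admissible. Suppose that $v$ lies in the span of at most $D^2$ coordinate vectors $\ee_i$, $i\in H$, and at most $z^3$ vectors $k_j\in\ZZ^m$. Suppose also that $|k_j-\la_jv|\le z$ for some real $\la_j$ with $|\la_j|\si\le2z$. Then
\[
F(v,\si,x-\ka^2z^{-7}D^{-3/2}\si)\preceq M(x).
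\]
\end{lemma}

\begin{proof}
Let $K:=z^6D^{3/2}/\ka$, and write $(K/\si)v$ as a linear combination of the $k_j$ and the $\ee_i$, $i\in H$. Round the coefficients independently to adjacent integers, with mean-zero errors $\rho_j$ and $\rho_i'$. Let $\zeta$ be independent of these and uniform on $\{-1,0,1\}$. If $\si\ge\ka$, put $d_0:=\zeta/(2x)$ and $d^*:=0$. Otherwise put $d_0:=0$ and $d^*:=\zeta\ee_{i_0}$, where $\|xv_{i_0}\|\ge\ka$. Adding $d^*$ to the rounded combination gives an integer vector $w=\la v+d$, where $d=d'+d''$ and
\[
\la:=\frac K\si+\sum_j\rho_j\la_j,\qquad d':=d^*+\sum_j\rho_j(k_j-\la_jv),\qquad d'':=\sum_{i\in H}\rho_i'\ee_i.
\]
Here $\la\si=K+O(z^4)$, $|d'|=O(z^4)$ and $|d''|\le D$. Put $Q:=\E|d''|^2$. By Hoeffding's inequality, outside an event of negligible probability we have $|d''|^2\le Q+zD$, and hence $|d|^2+d_0^2\le Q+C_0z^4D$ for an absolute constant $C_0$. Define
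\[
Y:=x(\la+v\cdot d+\si d_0)+C_0z^5D/K,\qquad\ell:=\lceil Y\rceil,\qquad h:=Y-\ell+1\in(0,1].
\]
Increasing $\zeta$ by $1$ changes $Y$ by a number at distance at least $\ka/2$ from $\ZZ$. So, given the other variables, $h\ge\ka/2$ for some value of $\zeta$. Thus
\begin{equation}\label{eq:h}
\E h\ge\ka/6.
\end{equation}

Let $N$ be the largest integer not exceeding $(\la\si+d_0)^2-Q$ that has the parity of $\ell-\sum w_i$. Append $N$ weights equal to $1$ to the vector $w$. Outside the exceptional event,
\[
|w|^2+N\le\la^2+2\la(v\cdot d+\si d_0)+C_0z^4D.
\]
Since $\la\ge K/2$, this implies $x\sqrt{|w|^2+N}\le Y\le\ell$. So, for such an outcome of the rounding, $\P(w\cdot\vp+B_N\ge\ell)\le M(x)$. Applying Lemma~\ref{lem:normal}(b) and averaging, we get
\begin{equation}\label{eq:T}
\E\G(T)\preceq M(x),\quad\text{where}\quad T:=\frac{\ell-1-w\cdot\vp}{\sqrt N}+\frac{Cz^4}N.
\end{equation}

All but a negligible fraction of the sign vectors $\vp$ satisfy
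\[
|(k_j-\la_jv)\cdot\vp|\le z^2\ \text{ for all }j,\qquad\Big|\sum_{i\in H}\E(\rho_i'^{\,2})\,v_i\vp_i\Big|\le z.
\]
Fix such an $\vp$; expectations now refer to the rounding and $\zeta$ only. Put $s:=(x-v\cdot\vp)/\si$. By \eqref{eq:T}, it suffices to show that
\begin{equation}\label{eq:goal}
\G\big(s-\ka/(zK)\big)\preceq\E\G(T).
\end{equation}
We have $d'\cdot(xv-\vp)=O(z^5)$ and $\sum_{i\in H}(xv_i-\vp_i)^2\le4D^2$. So, by Hoeffding's inequality, $d\cdot(xv-\vp)=O(zD)$ outside an event of negligible probability. Also
\begin{align*}
\ell-1-w\cdot\vp&=\la\si s+d\cdot(xv-\vp)+x\si d_0-h+O(z^5D/K),\\
(\la\si+d_0)/\sqrt N&=1+Q/(2K^2)+O(D/K^2).
\end{align*}
If $s>z$, then \eqref{eq:goal} is trivial. If $s<-z$, then $T\le-z/2$ outside the last exceptional event, and \eqref{eq:goal} follows.

Let $|s|\le z$, and put $X:=d\cdot(xv-\vp)+(x\si-s)d_0$. Then $\E X=0$ and
\[
\E X^2=\sum_{i\in H}\E(\rho_i'^{\,2})(xv_i-\vp_i)^2+O(z^7)=Q+O(z^7).
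\]
Outside the last exceptional event, $X=O(zD)$ and
\[
\Delta:=T-s=\frac{X-h}K+\frac{sQ}{2K^2}+O\Big(\frac{z^5D}{K^2}+\frac{zD^3}{K^3}\Big)=O\Big(\frac{zD}K\Big).
\]
In particular $|\Delta|\le1/z$, and Taylor's formula gives
\begin{align*}
\frac{\G(T)-\G(s)}{\varphi(s)}&=-\Delta+\frac{s\Delta^2}2+O(z^2|\Delta|^3)\\
&=\frac{h-X}K+\frac{s(X^2-Q)}{2K^2}+O\Big(\frac{z^5D}{K^2}+\frac{z^5D^3}{K^3}\Big).
\end{align*}
By the choice of $K$, the last error term is $O(\ka/(zK))$, and so is $z^8/K^2$. Now take expectations. The exceptional event contributes negligibly, since $|X|$ is always bounded by a fixed power of $z$. By \eqref{eq:h}, we obtain $\G(s)+\ka\varphi(s)/(7K)\preceq\E\G(T)$, which implies \eqref{eq:goal}.
\end{proof}

The vectors $k_j$ will come from the frequencies at which the characteristic function of $u\cdot\vp$ may fail to be negligible. For real $\la$, let $k(\la)\in\ZZ^m$ be obtained by rounding each coordinate of $\la u$ to the nearest integer, with ties rounded up. The next lemma says that these vectors, after a few coordinates are deleted, lie in a low-dimensional space of well-spread vectors. The use of the level sets of $\|\la u\|$ goes back to Hal\'asz \cite{halasz}. Dissociated sets are used in a similar way in \cite{chang,TV}.

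\begin{lemma}\label{lem:structure}
Suppose that each coordinate of $u\in\R^m$ is a linear combination, with coefficients in $\{0,\pm1\}$, of the same real numbers $\alpha_1,\dots,\alpha_p$, where $p\le z^2$. Let $0<\eta\le z^{-8}$. Then there are a set $I\subseteq\{1,\dots,m\}$ with $m-|I|\le z^8/\eta^2$ and a subspace $U\subseteq\R^I$ of dimension at most $z^3$ such that
\begin{itemize}
\item[\emph{(i)}] $U$ contains the restrictions to $I$ of $u$ and of all $k(\la)$ with $\|\la u\|\le z$;
\item[\emph{(ii)}] $|y_i|\le\eta|y|$ for all $y\in U$ and $i\in I$.
\end{itemize}
The set $I$ can be chosen to omit any one prescribed index.
\end{lemma}

\begin{proof}
Call $i$ \emph{heavy} if $\|\la u_i\|>z^{-4}$ for some $\la$ with $\|\la u\|\le z$. For each such $\la$, at most $z^{18}$ indices have $\|\la u_i\|>z^{-8}$. Suppose that there are more than $z^{21}$ heavy indices. Then we can successively choose pairs $(i_s,\la_s)$, $s=1,\dots,z^3$, with
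\[
\|\la_su_{i_s}\|>z^{-4}\quad\text{and}\quad\|\la_{s'}u_{i_s}\|\le z^{-8}\ \text{ for }s'<s.
\]
Let $\la,\la'$ be the sums of the $\la_s$ over two different sets of indices, and let $s$ be the largest index at which the sets differ. Then $\|(\la-\la')u_{i_s}\|\ge z^{-4}-z^{-5}$, so $\|(\la-\la')\alpha_j\|>z^{-7}$ for some $j$. We thus get $2^{z^3}$ points of $(\R/\ZZ)^p$, no two in the same cube of side $z^{-7}$. This is impossible, because $2^{z^3}>z^{7p}$.

Let $I_0$ consist of the indices that are neither heavy nor prescribed. Take a maximal $J\subseteq I_0$ such that the numbers $u_j$, $j\in J$, have distinct subset sums. Then $2^{|J|}\le(2m+1)^p$, so $|J|\le z^3$. By maximality, $u_i=\sum_{j\in J}c_{ij}u_j$ for all $i\in I_0$, with $c_{ij}\in\{0,\pm1\}$. If $\|\la u\|\le z$, the integer $k_i(\la)-\sum_jc_{ij}k_j(\la)$ has modulus at most $(1+z^3)z^{-4}$, and so it vanishes. Therefore (i) holds for every $I\subseteq I_0$ if $U$ is the column space of $(c_{ij})_{i\in I,\,j\in J}$.

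Start with $I=I_0$. As long as some $i\in I$ has $L_i:=\max\{y_i^2\colon y\in U,\ |y|\le1\}>\eta^2$, delete it and update $U$. At a stage when the rank is $r\ge1$, fix $r$ independent columns. Their Gram determinant is a positive integer not exceeding $m^r$, and deleting row $i$ multiplies it by $1-L_i$. So the rank drops after at most $1+r\eta^{-2}\log m$ deletions. There are thus at most $z^7/\eta^2$ deletions in all. Finally, $z^{21}+1+z^7/\eta^2\le z^8/\eta^2$.
\end{proof}

The third lemma exchanges the part of $u$ orthogonal to these integer vectors for a normal variable. Its proof uses the standard variance-preserving Gaussian interpolation. The main point is to bound the error by the density at the threshold, which may be far smaller than the maximum of the density.

\begin{lemma}\label{lem:exchange}
Let $u,\eta,I,U$ be as in Lemma~\ref{lem:structure}. Let $\si>0$, and suppose that $\P(|u\cdot\vp-x|\le2z\si)\ge e^{-z^2/10}$ for some $x$. Put
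\[
\Lambda:=\{\la\in\R\colon|\la|\si\le z,\ \|\la u\|\le z\}.
\]
Let $V$ be spanned by the $k(\la)$, $\la\in\Lambda$, and the $\ee_i$, $i\notin I$. Write $u=v+b$ with $v\in V$ and $b\perp V$, and let $\si_0^2:=\si^2+|b|^2$. Then for all real $y$
\[
F(u,\si,y)\preceq F(v,\si_0,y-z^{13}\eta^2|b|).
\]
\end{lemma}

\begin{proof}
Assume that $b\ne0$, and regard $U$ as a subspace of $\R^m$. By (i), $V$ is the direct sum of a subspace of $U$ and the span of the $\ee_i$, $i\notin I$. It follows that $b\in U$. For $\la\in\Lambda$,
\begin{equation}\label{eq:pyth}
|\la v-k(\la)|^2+\la^2|b|^2=\|\la u\|^2\le z^2.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $U$, and put $\eta_j:=|\Pi\ee_j|$ for $j\in I$. Then $\eta_j\le\eta$ and $\sum\eta_j^2=\dim U$. Hence
\begin{equation}\label{eq:lev}
\sum\eta_j^4\le z^3\eta^2,\qquad|w_j|\le\eta_j|w|\quad\text{for }w\in U+\ii U.
\end{equation}

For $t\in[0,1]$ put $u_t:=v+tb$ and $\si_t^2:=\si^2+(1-t^2)|b|^2$. Fix $t$ and $y$, and let
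\[
g:=\varphi\Big(\frac{y-u_t\cdot\vp}{\si_t}\Big),\qquad G:=\E g,\qquad G_*:=G+e^{-z^2/8}.
\]
For $\la\in\Lambda$, let $\vt=\vt(\la)$ be the restriction of $\pi(\la u_t-k(\la))$ to $I$. Then $\vt\in U$, and $|\vt|\le\pi z$ by \eqref{eq:pyth}. Define a complex measure on $\Lambda$, of total variation at most $1$, by
\[
d\mu:=\tfrac12\si_t\,e^{-\ii\pi\la y-\pi^2\la^2\si_t^2/2}\prod_{j=1}^m\cos(\pi\la u_{t,j})\,d\la.
\]

\emph{Step 1: localization.} We claim that, for $w\in U+\ii U$ with $|w|\le z/2$,
\begin{equation}\label{eq:fourier}
\E g\prod_{j\in I}(1+w_j\vp_j)=\int\prod_{j\in I}(1+\ii w_j\tan\vt_j)\,d\mu+O(e^{-z^2/8}).
\end{equation}
By Fourier inversion, the left side equals
\[
\tfrac12\si_t\int_\R e^{-\ii\pi\la y-\pi^2\la^2\si_t^2/2}\prod_{j=1}^m\big(\cos\pi\la u_{t,j}+\ii w_j\sin\pi\la u_{t,j}\big)\,d\la.
\]
The part over $\Lambda$ is the integral in \eqref{eq:fourier}. For real $s$,
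\[
|\cos\pi s+\ii w_j\sin\pi s|^2\le1-\tfrac12\sin^2\pi s+3|w_j|^2\le\exp(-2\|s\|^2+3|w_j|^2).
\]
Since $|u-u_t|\le\si_t$ and $\si\le\si_t$, every $\la\notin\Lambda$ has $\|\la u_t\|+|\la|\si_t>z$. So off $\Lambda$ the integrand is bounded in modulus by $e^{-z^2/8-\la^2\si_t^2}$. This proves \eqref{eq:fourier}.

For later use, take $t=1$ and $w=0$. By \eqref{eq:pyth} and \eqref{eq:fourier}, $G\le z\si/|b|+O(e^{-z^2/8})$ for all $y$. By hypothesis, $G\ge ce^{-z^2/10}/z$ for some $y$. Therefore
\begin{equation}\label{eq:b}
|b|\le e^{z^2}\si.
\end{equation}

\emph{Step 2: a relative bound.} Let
\[
\Psi(w):=\int e^{\ii w\cdot\vt}d\mu,\qquad A(r):=\sup\{|\Psi(w)|\colon w\in U+\ii U,\ |w|\le r\},
\]
where the dot product is bilinear. Trivially $A(r)\le e^{\pi zr}$. We show that
\begin{equation}\label{eq:A}
A(1/z)\le CG_*.
\end{equation}

Let $|w|\le z/2$. We have $|\prod(1+w_j\vp_j)|\le\exp(\operatorname{Re}w\cdot\vp+|w|^2/2)$ and $0\le g\le1$. For $w\ne0$, H\"older's inequality with $p:=z/|w|$ bounds the modulus of the left side of \eqref{eq:fourier} by
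\begin{equation}\label{eq:holder}
G^{1-1/p}e^{(p+1)|w|^2/2}\le G_*e^{z|w|}.
\end{equation}
The last bound is also valid for $w=0$.

Next, for every multi-index $\nu=(\nu_j)_{j\in I}$ of degree $d\ge1$,
\begin{equation}\label{eq:mono}
\Big|\int\vt^\nu e^{\ii w\cdot\vt}d\mu\Big|\le\big(A(|w|+1/z)+e^{-z^2}\big)\prod_j(z^3\eta_j)^{\nu_j}.
\end{equation}
Indeed, $\vt_j=\Pi\ee_j\cdot\vt$. So the integral is, up to a unimodular factor, a $d$-fold derivative of $\Psi$ along the vectors $\Pi\ee_j$. If $d\le z^2$, apply Cauchy's estimate with radius $1/(dz)$ in each of the $d$ normalized directions. If $d>z^2$, use $|\vt_j|\le\pi z\eta_j$ and $(\pi z)^de^{\pi z^2/2}\le z^{3d}e^{-z^2}$.

For $|w_j|\le1$, the function $s\mapsto e^{-\ii w_js}(1+\ii w_j\tan s)$ is $1+O(|w_j|)$ on the unit disc. Its Taylor series is therefore $1+w_j^2s^2/2+\sum_{l\ge3}O(|w_j|)s^l$. Consequently,
\[
\prod_j(1+\ii w_j\tan\vt_j)=e^{\ii w\cdot\vt}\Big(1+\sum_{\nu\ne0}c_\nu\vt^\nu\Big),
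\]
where the coefficients $c_\nu$ depend only on $w$ and, by \eqref{eq:lev},
\[
\sum_{\nu\ne0}|c_\nu|\prod_j(z^3\eta_j)^{\nu_j}\le\exp\Big(Cz^{10}\sum_j\eta_j^4\Big)-1\le e^{-5}.
\]
Integrating this expansion, and using \eqref{eq:fourier}, \eqref{eq:holder} and \eqref{eq:mono}, we obtain
\[
A(r)\le CG_*e^{zr}+e^{-5}A(r+1/z)\qquad(0\le r\le z/2).
\]
Apply this with $r=1/z,2/z,\dots,J/z$, where $J:=\lfloor z^2/2\rfloor$. The result is
\[
A(1/z)\le CG_*\sum_{j\ge1}e^{j-5(j-1)}+e^{-5J+\pi(J+1)},
\]
which proves \eqref{eq:A}.

\emph{Step 3: interpolation.} Write $F$ for $F(u_t,\si_t,y)$. Direct differentiation gives
\[
\si_t\,\partial_yF=-G,\qquad\si_t\,\partial_tF=\E(g\,b\cdot\vp)+t|b|^2\partial_yG.
\]
The error term in \eqref{eq:fourier} is analytic in $w$, so Cauchy's estimate at $w=0$ gives
\[
\E(g\,b\cdot\vp)=\ii\int\sum_jb_j\tan\vt_j\,d\mu+O(|b|e^{-z^2/8}).
\]
The bound off $\Lambda$ in Step 1 gives $\partial_yG=-\ii\pi\int\la\,d\mu+O(e^{-z^2/8}/\si_t)$. Since $b\perp V$, we have $b\cdot\vt=\pi t\la|b|^2$. So the linear terms cancel:
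\[
\si_t\,\partial_tF=\ii\sum_jb_j\int(\tan\vt_j-\vt_j)\,d\mu+O\big(e^{-z^2/8}(|b|+|b|^2/\si_t)\big).
\]
Expand the tangent, and apply \eqref{eq:mono} with $w=0$, then \eqref{eq:A} and \eqref{eq:lev}. The sum is bounded in modulus by $CG_*\sum_j|b_j|(z^3\eta_j)^3\le Cz^{12}\eta^2|b|G_*$. Hence, for all $t$ and $y$,
\[
\partial_tF+z^{13}\eta^2|b|\,\partial_yF\le Ce^{-z^2/8}\big(|b|/\si_t+|b|^2/\si_t^2\big).
\]
By \eqref{eq:b}, the integral of the right side over $t\in[0,1]$ is $O(z^2e^{-z^2/8})$. It remains to integrate the derivative of $t\mapsto F\big(u_t,\si_t,y-(1-t)z^{13}\eta^2|b|\big)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\tau:=\si e^{-z}$. Take a maximal set $J$ of indices such that every nontrivial combination of the $u_j$, $j\in J$, with coefficients in $\{0,\pm1\}$ has modulus greater than $\tau$. Conditioning on the signs outside $J$, we get
\[
e^{-z^2/10}\le\P(|u\cdot\vp-x|\le z\si)\le(ze^z+1)2^{-|J|},
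\]
so $|J|\le z^2$. By maximality, each $u_i$ is within $\tau$ of a combination of the $u_j$, $j\in J$, with coefficients in $\{0,\pm1\}$. Replace each $u_i$ by that combination, and rescale the pair $(u,\si)$ to unit norm. The scaling factor is $1+O(m\tau)$. So the whole operation is absorbed by a shift of the threshold by $O(zme^{-z}\si)$.

The new pair, still denoted by $(u,\si)$, is $\frac\ka2$-admissible and satisfies the hypotheses of Lemmas~\ref{lem:structure} and~\ref{lem:exchange}. It suffices to prove for it that
\begin{equation}\label{eq:last}
F(u,\si,x-\gamma_1\si/2)\preceq M(x),\quad\text{where}\quad\gamma_1:=\ka^8z^{-94}/4.
\end{equation}

Apply the two lemmas with $\eta:=\ka^4z^{-54}$. If some $i$ has $\|xu_i\|\ge\ka/2$, choose $I$ to omit it, so that $v_i=u_i$. Since $|v|^2+\si_0^2=1$ and $\si_0\ge\si$, the pair $(v,\si_0)$ is $\frac\ka2$-admissible. The space $V$ is spanned by at most $D^2$ coordinate vectors, where $D:=z^4/\eta$, and at most $z^3$ vectors $k(\la_j)$ with $\la_j\in\Lambda$. By \eqref{eq:pyth},
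\[
|k(\la_j)-\la_jv|\le z\quad\text{and}\quad|\la_j|\si_0\le|\la_j|(\si+|b|)\le2z.
\]
So Lemma~\ref{lem:round} gives $F(v,\si_0,x-\gamma_1\si_0)\preceq M(x)$. Finally, $z^{13}\eta^2\le\gamma_1/2$ and $\max(\si,|b|)\le\si_0$. Hence Lemma~\ref{lem:exchange} yields \eqref{eq:last}.
\end{proof}

Theorem~\ref{th} also has a computational consequence. For $x>0$ with $x^2$ rational, $M(x)$ can be computed to within $\delta$ in time $\exp(\log^{O(1)}(1/\delta))$, multiplied by a polynomial in the bit length of $x^2$. Indeed, every halfspace section of $\{-1,1\}^n$ can be defined by integers of size $2^{O(n\log n)}$ \cite{MTT}, so these sets can be listed in time $2^{O(n^2\log n)}$. The value $M_n(x)$ is the largest measure of such a set whose convex hull is at distance at least $x$ from the origin. The squared distance can be found exactly in time $2^{O(n)}$ by convex quadratic programming \cite{KTK}.

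No attempt was made to optimize the exponent in the upper bound of \eqref{eq:main}; the proof allows any $c<2/2073$. It is natural to ask whether the exponent $1/3$ of the lower bound is the true one. That bound comes from thresholds of order $n^{1/6}$, and says nothing about a fixed $x$. It thus remains possible that $M=M_n$ on each bounded interval of positive thresholds for some finite $n$.

\begin{thebibliography}{99}
\footnotesize

\bibitem{BD}
V.~K. Bentkus and D.~Dzindzalieta.
A tight Gaussian bound for weighted sums of Rademacher random variables.
\emph{Bernoulli}, 21(2):1231--1237, 2015.

\bibitem{chang}
M.-C. Chang.
A polynomial bound in Freiman's theorem.
\emph{Duke Math. J.}, 113:399--419, 2002.

\bibitem{DDS}
A.~De, I.~Diakonikolas, and R.~A. Servedio.
A robust Khintchine inequality, and algorithms for computing optimal constants in Fourier analysis and high-dimensional geometry.
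\emph{SIAM J. Discrete Math.}, 30:1058--1094, 2016. arXiv:1207.2229.

\bibitem{efron}
B.~Efron.
Student's $t$-test under symmetry conditions.
\emph{J. Amer. Statist. Assoc.}, 64:1278--1302, 1969.

\bibitem{halasz}
G.~Hal\'asz.
Estimates for the concentration function of combinatorial number theory and probability.
\emph{Period. Math. Hungar.}, 8:197--211, 1977.

\bibitem{JSW}
B.-Y. Jing, Q.-M. Shao, and Q.~Wang.
Self-normalized Cram\'er-type large deviations for independent random variables.
\emph{Ann. Probab.}, 31:2167--2215, 2003.

\bibitem{KK}
N.~Keller and O.~Klein.
Proof of Tomaszewski's conjecture on randomly signed sums.
\emph{Adv. Math.}, 407:108558, 2022.

\bibitem{KTK}
M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan.
Polynomial solvability of convex quadratic programming.
\emph{Soviet Math. Dokl.}, 20:1108--1111, 1979.

\bibitem{MTT}
S.~Muroga, I.~Toda, and S.~Takasu.
Theory of majority decision elements.
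\emph{J. Franklin Inst.}, 271:376--418, 1961.

\bibitem{pin-asymp}
I.~Pinelis.
An asymptotically Gaussian bound on the Rademacher tails.
\emph{Electron. J. Probab.}, 17(35):1--22, 2012.

\bibitem{pin-sup}
I.~Pinelis.
On the supremum of the tails of normalized sums of independent Rademacher random variables.
\emph{Statist. Probab. Lett.}, 99:131--134, 2015. arXiv:1204.1761.

\bibitem{RT}
P.~Raghavan and C.~D. Thompson.
Randomized rounding: a technique for provably good algorithms and algorithmic proofs.
\emph{Combinatorica}, 7:365--374, 1987.

\bibitem{servedio}
R.~A. Servedio.
Every linear threshold function has a low-weight approximator.
\emph{Comput. Complexity}, 16:180--209, 2007.

\bibitem{TV}
T.~Tao and V.~Vu.
Inverse Littlewood--Offord theorems and the condition number of random discrete matrices.
\emph{Ann. of Math.}, 169:595--632, 2009.

\bibitem{zhubr}
A.~V. Zhubr.
On one extremal problem for $N$-cube, 2012. As cited in \cite{pin-sup}.

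\end{thebibliography}

\end{document}
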